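\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\Phinc}{\bm{\Phi}^{\mathit{nc}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathbb{W}}
\DeclareMathOperator{\cost}{cost}
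\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Safe Regret-Optimal Control: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers that compete with a clairvoyant benchmark must often also respect hard limits on states and inputs. For known linear dynamics and a quadratic cost over a finite horizon, \citet{martin2022safe} showed that finding a safe causal linear policy of least dynamic regret amounts to solving a semidefinite program. We give a short proof of their theorem under their assumptions: a positive definite input weight, feasible polytopic constraints, and a compact disturbance polytope with the origin in its interior. The proof consists of one completed square and one nearest-point argument. It uses no matrix inversion lemma, eigenvalue computation, or duality theorem, and it applies unchanged to every linear benchmark. We also prove that an optimal policy exists, and we note that the constraint $\lambda>0$ in the published program must be relaxed to $\lambda\ge0$ for that program to have a minimizer when the optimal regret is zero.
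\end{abstract}

\section{Introduction}
\label{sec:introduction}
An $\mathcal{H}_2$ controller is tuned to random disturbances, and an $\mathcal{H}_\infty$ controller to hostile ones. Dynamic regret avoids choosing between these two models. On each disturbance sequence, it compares the cost of a causal controller with that of a \emph{clairvoyant} controller that knows the whole sequence beforehand. Without constraints, policies that minimize the worst-case gap were derived by \citet{goel2020regret} and \citet{sabag2021regret}.

Hard constraints were brought into this framework by \citet{martin2022safe} and, concurrently, by \citet{didier2022system}, both through system level synthesis \citep{wang2019system,anderson2019system}. The main result of the former work, its Theorem~3, states that regret minimization under robust polytopic constraints is equivalent to a semidefinite program (SDP). The proof has three stages. First, the clairvoyant cost is computed with the Woodbury identity, and a lemma identifies the clairvoyant policy with a noncausal $\mathcal{H}_2$ optimum. Second, the regret matrix is shown to be positive semidefinite and is factored, so that regret becomes a singular value, then an eigenvalue, and then, by a Schur complement, a linear matrix inequality. Third, the safety constraints are rewritten by strong duality of linear programming, as is customary in robust control \citep{goulart2006optimization}.

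Related results have been proved with similar tools. \citet{martin2022follow} show that regret equals a tracking error, which makes its positivity evident, and they use the same eigenvalue, Schur complement, and duality steps. \citet{didier2022system} and \citet{didier2022generalised} treat known initial states by strong duality for quadratic programs, and adversarial ones by a matrix norm bound; their safety constraints concern ellipsoidal disturbance sets. The latter work and \citet{martin2023guarantees} write a regret bound as a homogeneous quadratic inequality, as we also do.

In this paper, we prove the theorem of \citet{martin2022safe}, under its original assumptions, without most of this machinery. The first stage reduces to the observation that the clairvoyant trajectory is linear in the disturbance. The second reduces to evaluating one quadratic form. For the third, we use an assumption that the duality argument does not exploit: the disturbance polytope is bounded and surrounds the origin. Every ray from the origin therefore meets its boundary, and this lets us obtain the multipliers as the weights of a convex combination. The resulting proof takes less than a page and relies on no cited result.

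The theorem is not ours, and the ingredients of our proof are classical. Linearity of the clairvoyant policy is in \citet{hassibi1999indefinite}, and the completed square is the calculation behind the Schur complement \citep{boyd1994linear}. The convex hull that we use is a scaled polar polytope \citep[Section~2.3]{ziegler1995lectures}; \citet{ambrus2013linear} derives linear programming duality from this object through the bipolar theorem. Moving toward a vertex to reduce a distance is the basic step of the algorithms of \citet{gilbert1966iterative} and \citet{kalantari2012characterization}. Our contribution is to reduce the whole theorem to these few facts.

\section{Problem Statement and Preliminaries}
\label{sec:problem}
Consider the known system $x_{t+1}=A_tx_t+B_tu_t+w_t$, with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$, over a horizon $T\ge1$. Stack the signals into the column vectors
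\[
\bx=(x_0,\dots,x_{T-1}),\quad \bu=(u_0,\dots,u_{T-1}),\quad \bw=(x_0,w_0,\dots,w_{T-2}),\quad \by=(\bx,\bu).
\]
Given weights $\cQ\succeq0$ and $\cR\succ0$, let $\cC=\blkdiag(\cQ^{1/2},\cR^{1/2})$ and
\[
\cost(\bw,\bu)=\bx^\top\cQ\bx+\bu^\top\cR\bu=\norm{\cC\by}^2,
\]
where $\norm{\cdot}$ is the Euclidean norm. We consider policies $\bu=\bK\bx$ with $\bK$ \emph{causal}, that is, lower block-triangular. The regret of such a policy is
\begin{equation}
\label{eq:regret}
\max_{\norm{\bw}\le1}\Bigl(\cost(\bw,\bu)-\min_{\bu'\in\mathbb{R}^{mT}}\cost(\bw,\bu')\Bigr).
\end{equation}
The policy is \emph{safe} if $\cH\by\le\bh$ for every $\bw$ in $\W=\{\bw:\cH_w\bw\le\bh_w\}$. The signs $\le$ and $\ge$ apply entrywise. The following assumption collects the remaining hypotheses of \citet{martin2022safe}.

\begin{assumption}
\label{as:standing}
The polytope $\W$ is compact and has the origin in its interior, and some causal $\bK$ is safe.
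\end{assumption}

\subsection{Closed-Loop Responses}
Let $S$ be the block-downshift matrix, $\cA=\blkdiag(A_0,\dots,A_{T-2},0)$, and $\cB=\blkdiag(B_0,\dots,B_{T-2},0)$. The dynamics read $(I-S\cA)\bx-S\cB\bu=\bw$, where $I-S\cA$ is unit lower triangular and hence invertible. A matrix $\bPhi=[\,\bPhi_x^\top\ \ \bPhi_u^\top\,]^\top$ is \emph{achievable} if
\begin{equation}
\label{eq:achievable}
(I-S\cA)\bPhi_x-S\cB\bPhi_u=I,
\end{equation}
which says that $\by=\bPhi\bw$ obeys the dynamics for every $\bw$. It is \emph{causal} if $\bPhi_x$ and $\bPhi_u$ are.

We recall why causal policies correspond to causal achievable responses \citep{anderson2019system}. A causal $\bK$ gives $\bPhi_x=(I-S\cA-S\cB\bK)^{-1}$ and $\bPhi_u=\bK\bPhi_x$, which are causal and satisfy \eqref{eq:achievable}. Conversely, if $\bPhi$ is causal, then \eqref{eq:achievable} makes $\bPhi_x$ unit lower triangular. Hence $\bK=\bPhi_u\bPhi_x^{-1}$ is causal, and by \eqref{eq:achievable} its response is $\bPhi$.

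\section{Proposed Proof}
\label{sec:proof}
We first record the one property of the clairvoyant controller that is needed. We then state and prove the theorem, and finally turn to other benchmarks.

\subsection{The Clairvoyant Benchmark}
Since $\bx$ is linear in $(\bw,\bu)$, the cost is a quadratic form in $(\bw,\bu)$, and its Hessian in $\bu$ is at least $2\cR\succ0$. Its minimizer in $\bu$ is thus the unique solution of the linear equation $\nabla_{\bu}\cost(\bw,\bu)=0$, and is linear in $\bw$. The \emph{clairvoyant response} $\Phinc$ is the matrix that sends $\bw$ to the resulting trajectory $\by$. By this definition, the regret \eqref{eq:regret} of an achievable response $\bPhi$ is
\begin{equation}
\label{eq:r}
\regret(\bPhi)=\max_{\norm{\bw}\le1}r(\bw),\qquad r(\bw)=\norm{\cC\bPhi\bw}^2-\norm{\cC\Phinc\bw}^2.
\end{equation}

\begin{remark}
\citet{martin2022safe} compute $\Phinc$ by minimizing $\norm{\cC\bPhi\bm{\Sigma}_w^{1/2}}_F^2$ over achievable $\bPhi$, for a given $\bm{\Sigma}_w\succ0$. We do not need this description, but it is immediate. The objective equals $\sum_k\cost(s_k,\bPhi_us_k)$, where the columns $s_k$ of $\bm{\Sigma}_w^{1/2}$ form a basis, so it is least exactly when $\bPhi s_k=\Phinc s_k$ for every $k$.
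\end{remark}

\subsection{The Safe Regret-Optimal Program}
\begin{theorem}[{\citealp[Theorem~3]{martin2022safe}}]
\label{th:main}
In the setting of Section~\ref{sec:problem}, let Assumption~\ref{as:standing} hold. Consider the control problem
\begin{subequations}
\label{eq:P}
\begin{align}
\underset{\bPhi}{\text{minimize}}\quad&\regret(\bPhi)\\
\text{subject to}\quad&\bPhi\text{ causal and achievable},\nonumber\\
&\cH\bPhi\bw\le\bh\quad\text{for all }\bw\in\W,\label{eq:safe}
\end{align}
\end{subequations}
and the semidefinite program
\begin{subequations}
\label{eq:SDP}
\begin{align}
\underset{\bPhi,\bZ,\lambda}{\text{minimize}}\quad&\lambda\\
\text{subject to}\quad&\bPhi\text{ causal and achievable},\quad\lambda>0,\nonumber\\
&\bZ\ge0,\quad\cH\bPhi=\bZ^\top\cH_w,\quad\bZ^\top\bh_w\le\bh,\label{eq:multipliers}\\
&M:=\begin{bmatrix}I&\cC\bPhi\\(\cC\bPhi)^\top&\lambda I+(\cC\Phinc)^\top\cC\Phinc\end{bmatrix}\succeq0.\label{eq:lmi}
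\end{align}
\end{subequations}
The two are equivalent, in the following sense.
\begin{enumerate}
\item[(i)] For $\lambda>0$, a pair $(\bPhi,\lambda)$ extends to a feasible point of \eqref{eq:SDP} if and only if $\bPhi$ is feasible for \eqref{eq:P} and $\regret(\bPhi)\le\lambda$.
\item[(ii)] Problem \eqref{eq:P} attains its minimum $\lambda^\star\ge0$, which is also the infimum of \eqref{eq:SDP}. If $\lambda^\star>0$, the minimizers of \eqref{eq:P} are exactly the $\bPhi$-components of the minimizers of \eqref{eq:SDP}. If $\lambda^\star=0$, the same holds once $\lambda>0$ is relaxed to $\lambda\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\bPhi$ and $\lambda\ge0$.

\smallskip\noindent\emph{Regret.} For all vectors $\bv$ and $\bw$,
\begin{equation}
\label{eq:square}
\begin{bmatrix}\bv\\\bw\end{bmatrix}^\top M\begin{bmatrix}\bv\\\bw\end{bmatrix}
=\norm{\bv+\cC\bPhi\bw}^2+\lambda\norm{\bw}^2-r(\bw).
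\end{equation}
The first term is nonnegative and vanishes at $\bv=-\cC\bPhi\bw$. Thus \eqref{eq:lmi} holds if and only if $r(\bw)\le\lambda\norm{\bw}^2$ for all $\bw$. Since $r$ is a quadratic form and $\lambda\ge0$, this is the same as $\regret(\bPhi)\le\lambda$.

\smallskip\noindent\emph{Safety.} If $\bZ$ satisfies \eqref{eq:multipliers}, then $\cH\bPhi\bw=\bZ^\top\cH_w\bw\le\bZ^\top\bh_w\le\bh$ on $\W$, which is \eqref{eq:safe}.

Conversely, assume \eqref{eq:safe}, and let $c^\top\bw\le b$ be one of its rows. Let $a_j^\top\bw\le\beta_j$ be the rows of $\cH_w\bw\le\bh_w$ with $a_j\ne0$; any other row is vacuous and receives the multiplier zero. As the origin is interior to $\W$, we have $b\ge0$ and $\beta_j>0$. Put $q_j=(b/\beta_j)a_j$. The convex hull of the $q_j$ is compact, so it has a point $p$ nearest to $c$.

Suppose that $d=c-p\ne0$. Since $\W$ is bounded, the ray along $d$ meets its boundary: there are $t>0$ and $j$ such that $td\in\W$ and $a_j^\top(td)=\beta_j$. Safety at this disturbance gives $c^\top(td)\le b=q_j^\top(td)$, and therefore
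\[
(q_j-p)^\top d\ \ge\ (c-p)^\top d\ =\ \norm{d}^2\ >\ 0.
\]
Hence $\norm{d-\varepsilon(q_j-p)}^2<\norm{d}^2$ for small $\varepsilon>0$. This says that the point $p+\varepsilon(q_j-p)$ of the hull is nearer to $c$ than $p$ is, a contradiction.

So $c=\sum_j\theta_jq_j$ with $\theta_j\ge0$ and $\sum_j\theta_j=1$. The vector $\bz\ge0$ with entries $\theta_jb/\beta_j$ satisfies $\bz^\top\cH_w=c^\top$ and $\bz^\top\bh_w=b$. These vectors, one for each row of \eqref{eq:safe}, are the columns of a matrix $\bZ$ satisfying \eqref{eq:multipliers}. This proves (i), and also its analogue for $\lambda=0$ in the relaxed program.

\smallskip\noindent\emph{Minimizers.} The infimum $\lambda^\star$ of \eqref{eq:P} is finite by Assumption~\ref{as:standing}, and nonnegative because $r(0)=0$. It is attained because the feasible responses with regret at most $\lambda$ form a compact set. Indeed, this set is closed, the inequality $\norm{\cR^{1/2}\bPhi_u\bw}^2\le\lambda+\norm{\cC\Phinc\bw}^2$ for $\norm{\bw}\le1$ bounds $\bPhi_u$, and \eqref{eq:achievable} then bounds $\bPhi_x$. The rest of (ii) follows by minimizing over $\lambda$ in (i) and in its relaxed version.
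\end{proof}

The horizon $T=1$, where $\bPhi_x=I$ and the clairvoyant input is zero, explains two features of this result. First, if the zero input is safe, then $\lambda^\star=0$, and \eqref{eq:SDP} has no minimizer with $\lambda>0$. The proviso in (ii), which the original statement omits, is therefore necessary. The related program in \citet[Theorem~2]{martin2022follow} already uses $\lambda\ge0$. Second, take $\cH=[\,c^\top\ \ 0\,]$ and $\bh=b$. The theorem then asserts that every inequality $c^\top\bw\le b$ valid on $\W$ has nonnegative multipliers, which is the affine Farkas lemma for $\W$. Any proof must therefore establish or import this fact. For general polyhedra, its usual geometric proof must first show that finitely generated cones are closed \citep{kager2022short}. Here that step disappears, because $\beta_j>0$ lets us work with a compact convex hull.

\subsection{Competing Against Other Linear Benchmarks}
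The original proof factors the matrix of $r$, which requires $r\ge0$. A benchmark that must itself be safe need not be optimal on every disturbance, so this inequality is no longer guaranteed. Our proof does not use it.

\begin{corollary}
\label{cor:benchmark}
Under the hypotheses of Theorem~\ref{th:main}, let $\bm{\Psi}$ be any matrix of the same size as $\Phinc$. Statements (i) and (ii) remain true when $\bm{\Psi}$ replaces $\Phinc$ in \eqref{eq:r} and \eqref{eq:lmi}.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{th:main} uses no property of the matrix $\Phinc$.
\end{proof}

This covers the safe clairvoyant benchmarks of \citet[Corollary~4]{martin2022safe}. Since the safety step does not use causality, it also justifies replacing \eqref{eq:safe} by \eqref{eq:multipliers} when those benchmarks are computed.

\section{Illustrative Example}
We follow the construction on an instance that can be solved by hand. Let $T=2$, $x_1=x_0+u_0+w_0$ with scalar signals, $\cQ=\cR=I$, and $\W=[-1,1]^2$, and require $x_1\le5/4$. The input $u_1$ only adds cost, so we set it to zero. For $u_0=kx_0$,
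\[
r(\bw)=2\bigl((k+\tfrac12)x_0+\tfrac12w_0\bigr)^2,\qquad\regret(\bPhi)=2(k+\tfrac12)^2+\tfrac12.
\]
The safety row has $c=(1+k,1)$ and $b=5/4$. The points $q_j$ are $(\pm5/4,0)$ and $(0,\pm5/4)$, and their hull contains $c$ exactly when $|1+k|\le1/4$. The safe optimum is thus $k=-3/4$, with regret $5/8$ and multipliers $1/4$ and $1$ on the rows $x_0\le1$ and $w_0\le1$.

For the unconstrained optimum $k=-1/2$, the point of the hull nearest to $c=(1/2,1)$ is $p=(3/8,7/8)$. The ray along $d=(1/8,1/8)$ leaves $\W$ at $\bw=(1,1)$, where $x_1=3/2>5/4$. In this case, the construction returns a disturbance that violates the constraint.

\section{Conclusion}
We have reproved the SDP formulation of finite-horizon safe regret-optimal control under the assumptions of \citet{martin2022safe}, and we have made the case of zero optimal regret explicit. The matrix inequality is the identity \eqref{eq:square}, and the safety multipliers are rescaled convex weights. Neither step depends on how the linear benchmark was obtained, so one argument covers both the unconstrained and the safety-aware clairvoyant policies.

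\begin{thebibliography}{99}

\bibitem[Ambrus(2013)]{ambrus2013linear}
G.~Ambrus. Linear programming duality for geometers. arXiv:1306.4850, 2013.

\bibitem[Anderson et~al.(2019)]{anderson2019system}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni. System level synthesis. \emph{Annual Reviews in Control}, 47:364--393, 2019.

\bibitem[Boyd et~al.(1994)]{boyd1994linear}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem[Didier et~al.(2022)]{didier2022system}
A.~Didier, J.~Sieber, and M.~N. Zeilinger. A system level approach to regret optimal control. \emph{IEEE Control Systems Letters}, 2022. arXiv:2202.13763.

\bibitem[Didier and Zeilinger(2022)]{didier2022generalised}
A.~Didier and M.~N. Zeilinger. Generalised regret optimal controller synthesis for constrained systems. arXiv:2211.08101, 2022.

\bibitem[Gilbert(1966)]{gilbert1966iterative}
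E.~G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM Journal on Control}, 4(1):61--80, 1966.

\bibitem[Goel and Hassibi(2020)]{goel2020regret}
G.~Goel and B.~Hassibi. Regret-optimal control in dynamic environments. arXiv:2010.10473, 2020.

\bibitem[Goulart et~al.(2006)]{goulart2006optimization}
P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski. Optimization over state feedback policies for robust control with constraints. \emph{Automatica}, 42(4):523--533, 2006.

\bibitem[Hassibi et~al.(1999)]{hassibi1999indefinite}
B.~Hassibi, A.~H. Sayed, and T.~Kailath. \emph{Indefinite-Quadratic Estimation and Control: A Unified Approach to $H^2$ and $H^\infty$ Theories}. SIAM, 1999.

\bibitem[Kager(2022)]{kager2022short}
W.~Kager. A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678, 2022.

\bibitem[Kalantari(2012)]{kalantari2012characterization}
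B.~Kalantari. A characterization theorem and an algorithm for a convex hull problem. arXiv:1204.1873, 2012.

\bibitem[Martin et~al.(2022a)]{martin2022safe}
A.~Martin, L.~Furieri, F.~D\"orfler, J.~Lygeros, and G.~Ferrari-Trecate. Safe control with minimal regret. In \emph{Learning for Dynamics and Control Conference}, 2022. arXiv:2203.00358.

\bibitem[Martin et~al.(2022b)]{martin2022follow}
A.~Martin, L.~Furieri, F.~D\"orfler, J.~Lygeros, and G.~Ferrari-Trecate. Follow the clairvoyant: an imitation learning approach to optimal control. arXiv:2211.07389, 2022.

\bibitem[Martin et~al.(2023)]{martin2023guarantees}
A.~Martin, L.~Furieri, F.~D\"orfler, J.~Lygeros, and G.~Ferrari-Trecate. On the guarantees of minimizing regret in receding horizon. arXiv:2306.14561, 2023.

\bibitem[Sabag et~al.(2021)]{sabag2021regret}
O.~Sabag, G.~Goel, S.~Lale, and B.~Hassibi. Regret-optimal LQR control. arXiv:2105.01244, 2021.

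\bibitem[Wang et~al.(2019)]{wang2019system}
Y.-S. Wang, N.~Matni, and J.~C. Doyle. A system-level approach to controller synthesis. \emph{IEEE Transactions on Automatic Control}, 64(10):4079--4093, 2019.

\bibitem[Ziegler(1995)]{ziegler1995lectures}
G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\end{document}
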